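\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\un}{\mathrm{un}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp penalty-uniform spatial order for integral-constrained\\ optimal control of variable-exponent subdiffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the spatial accuracy in [Li, Liu and Qiu, arXiv:2505.17678] survives when the penalty parameter tends to zero. The problem is the optimal control of subdiffusion on a convex polytope, with a Lipschitz exponent $0<\alpha(t)<1$ and controls of nonnegative spatial integral. For square-integrable sources and targets in $H^1(0,T;H^2\cap H^1_0)$, we prove that the time-continuous, piecewise linear finite element approximation on quasi-uniform meshes has state error $O(h^r)$ in $L^2(0,T;L^2)$, uniformly in the penalty, where $r=\min\{3/2,\,3/(4\alpha(0))\}$. The constraint forces a boundary layer. We use it to show that $r$ is sharp for time-independent data, and that in $L^\infty(0,T;L^2)$ there is in general no penalty-uniform convergence at all. For a fixed penalty, we identify $1/2-\alpha(0)/4$ as the sharp weight exponent for the second time derivative of the optimal state.
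\end{abstract}

\section{Introduction}
\subsection{Model problem}
Control problems for subdiffusion describe the steering of transport in heterogeneous media \cite{GunWan,JinLiZho}, and a variable exponent lets the model pass between diffusive regimes \cite{Zheng,ZheWan}. The cost functional contains a penalty parameter $\kappa$, which is taken small when accurate tracking is required. It is therefore useful to know which regularity and error estimates hold independently of $\kappa$.

We study this question for the model of Li, Liu and Qiu \cite{LLQ}. With
$$U_{ad}:=\Big\{c\in L^2(0,T;L^2(\Omega)):\ \int_\Omega c(\bm x,t)\,d\bm x\ge0\ \text{for a.e. }t\Big\},$$
the problem reads
\begin{equation}\label{cost}
J_\kappa:=\min_{c\in U_{ad}}\ \frac12\|u-u_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\kappa2\|c\|^2_{L^2(0,T;L^2(\Omega))},
\end{equation}
where the state $u$ solves
\begin{equation}\label{state}
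\begin{gathered}
\p_tu-\p_t(k*\Delta u)=q+c\ \text{ in }\Omega\times(0,T],\qquad k(t):=\frac{t^{\alpha(t)-1}}{\Gamma(\alpha(t))},\\
u(\cdot,0)=0,\qquad u=0\ \text{ on }\p\Omega\times[0,T],
\end{gathered}
\end{equation}
and $*$ is convolution in time. Throughout, $\Omega\subset\R^d$ with $1\le d\le3$ is a bounded convex polytope, $\alpha:[0,T]\to(0,1)$ is Lipschitz continuous with $\alpha_0:=\alpha(0)$, and
\begin{equation}\label{data}
0<\kappa\le1,\qquad q\in L^2(0,T;L^2(\Omega)),\qquad u_d\in H^1(0,T;H^2(\Omega)\cap H^1_0(\Omega)).
\end{equation}
Our lower bounds for small $\kappa$ apply to all data in either of the following classes.
\begin{itemize}
\item[(A)] $\int_\Omega u_d(\bm x,0)\,d\bm x<0$.
\item[(B)] $u_d(\cdot,0)=0$, and the control $c_d$ whose state is $u_d$ does not belong to $U_{ad}$.
\end{itemize}
If $\phi_1>0$ is the first Dirichlet eigenfunction, then $(q,u_d)=(0,-\phi_1)$ is in class (A) and $(q,u_d)=(\phi_1,0)$ is in class (B). Compared with \cite{LLQ}, assumption \eqref{data} asks less of $q$ and more of $u_d$. The two examples satisfy both sets of assumptions.

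\subsection{Main contributions}
For fixed $\kappa$, \cite[Theorem 4.4]{LLQ} shows that the optimal state lies in $L^2(H^2)$. It also gives $t^\vartheta\p_t^2u\in L^2(L^2)$ for a range of weights that is at most $\max\{\frac12-\frac{\alpha_0}4,\alpha_0-\frac12\}<\vartheta<\frac12$. These estimates lead to the bound $O(\tau(1+|\ln\tau|)+h^2)$ for the state equation in the discrete $L^\infty(L^2)$ norm \cite[Theorem 5.5]{LLQ}. Higher temporal order on graded meshes has since been obtained for a related uncontrolled equation \cite{QLLZ}.

Small penalties have been studied mainly for integer-order equations, where their link with singular perturbations is classical \cite{Lions}. For unconstrained elliptic tracking with a target in $H^2\cap H^1_0$, the choice $\kappa=h^4$ retains second-order accuracy \cite{LLSY}. Pointwise constraints are treated in \cite{DanHin} for parabolic bang-bang control and in \cite{GLS} for elliptic problems with energy regularization. We know of no sharp penalty-uniform estimate under the integral constraint, even for a constant exponent.

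This constraint has a particular effect. A control may remove mass from the interior as long as it injects the same amount next to the absorbing boundary, and for small $\kappa$ this is cheap. We quantify the consequences in terms of
\begin{equation}\label{exps}
r:=\min\Big\{\frac32,\frac3{4\alpha_0}\Big\},\qquad b:=\max\Big\{\frac18,\frac{8\alpha_0-3}{12+4\alpha_0}\Big\},\qquad \theta:=\kappa^{3/(6+2\alpha_0)}.
\end{equation}
\begin{itemize}
\item The time-continuous, piecewise linear approximation of \eqref{cost}--\eqref{state} on quasi-uniform meshes satisfies
$$\sup_{0<\kappa\le1}\big(\|u-u_h\|_{L^2(L^2)}+\sqrt\kappa\,\|c-c_h\|_{L^2(L^2)}\big)\le Qh^r$$
(Theorem \ref{thm:err}). For every $\alpha$, one of the two examples above shows that no method using these meshes and elements of a fixed degree has a higher uniform order. In class (A) there is no uniform convergence in $L^\infty(L^2)$ (Theorem \ref{thm:low}). Without the constraint, the displayed bound holds with $h^2$.
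\item As $\kappa\to0$, the cost $J_\kappa$ has exact order $\theta$ in class (A) and $\kappa^{3/4}$ in class (B). In class (A) the maximum norm of the optimal state tends to infinity, although the target is bounded (Theorem \ref{thm:layer}).
\item The optimal states are uniformly bounded in $L^2(H^\gamma)$ for $\gamma<r$. Their $L^2(H^2)$ norm is $O(\kappa^{-b})$, with an extra logarithm if $\alpha_0=3/5$. Both exponents are sharp (Theorems \ref{thm:reg} and \ref{thm:layer}).
\item For fixed $\kappa$, a sufficiently regular source and a constraint that is strictly active at $t=0$, the weighted estimate of $\p_t^2u$ holds exactly for $\vartheta>\frac12-\frac{\alpha_0}4$ (Theorem \ref{thm:weight}). The range in \cite{LLQ} is thus optimal if and only if $\alpha_0\le4/5$.
\end{itemize}

The main difficulty lies in the upper bounds, because layers of all widths between $\kappa^{1/4}$ and $\kappa^{\alpha_0/(3+\alpha_0)}$ must be controlled together. We reduce the problem to a nonlocal obstacle problem in time for the Lagrange multiplier. For a constant exponent, its energy turns out to be a Dirichlet form in the sense of \cite{FOT}. We can then cut the multiplier along its level sets, as is done for elliptic equations with measure data \cite{BocGal}, and we show that each slice generates a layer of one width. The variable exponent is restored by the kernel splitting of Zheng \cite{Zheng}.

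In \S\ref{S:ref} we derive the obstacle problem, and in \S\ref{S:aux} we decompose its solution for a constant exponent. Upper and lower regularity bounds are proved in \S\ref{S:opt}, and the finite element results in \S\ref{S:num}. We close with some remarks in \S\ref{S:end}.

\section{Reformulation as an obstacle problem}\label{S:ref}
\subsection{Notations and preliminaries}
Let $\{\lambda_i,\phi_i\}$ be the orthonormal eigenpairs of the Dirichlet Laplacian $A:=-\Delta$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $y_i:=(y,\phi_i)$, and $\|y\|_{\check H^\gamma}^2:=\sum_i\lambda_i^\gamma y_i^2$. In particular $\check H^2=H^2\cap H^1_0$. We abbreviate $L^p(0,T;\mathcal Y)$ to $L^p(\mathcal Y)$. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2$ over the whole domain of the argument, which is $\Omega$, $(0,T)$ or $\Omega\times(0,T)$. For a positive definite operator $M$ we put $\|\eta\|_M^2:=\ip{M\eta}\eta$.

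The letter $Q$ denotes positive constants that may depend on $\Omega$, $T$, $\alpha$, the data and fixed Sobolev indices, but not on $\kappa$, $h$, $\lambda$ or summation indices. The relation $\simeq$ means two-sided comparability with such constants. We set
$$\beta:=1-\alpha_0,\qquad v:=u_d(\cdot,0),\qquad a_i:=(1,\phi_i).$$

The first lemma is a rough form of the classical heat content asymptotics \cite{BerDav}.

\begin{lemma}\label{lem:tail}
For $\Lambda>0$ we have $N(\Lambda):=\sum_{\lambda_i>\Lambda}a_i^2\simeq\min\{1,\Lambda^{-1/2}\}$ and
\begin{equation}\label{tail}
\sum_{\lambda_i\le\Lambda}a_i^2\lambda_i^\gamma\le Q\Lambda^{\gamma-1/2}\quad(\gamma>\tfrac12),\qquad
\sum_{\lambda_i>\Lambda}a_i^2\lambda_i^\gamma\le Q\Lambda^{\gamma-1/2}\quad(\gamma<\tfrac12).
\end{equation}
Moreover, $1\in\check H^\gamma$ if and only if $\gamma<\frac12$.
\end{lemma}
\begin{proof}
Consider
\begin{equation}\label{G}
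G(\varepsilon):=\min_{\chi\in H_0^1}\big(\|1-\chi\|^2+\varepsilon^2\|\nabla\chi\|^2\big)=\sum_ia_i^2\frac{\varepsilon^2\lambda_i}{1+\varepsilon^2\lambda_i}.
\end{equation}
The choice $\chi=\min\{1,\operatorname{dist}(\cdot,\p\Omega)/\varepsilon\}$ gives $G(\varepsilon)\le Q\varepsilon$. Hence $N(\Lambda)\le2G(\Lambda^{-1/2})\le Q\Lambda^{-1/2}$, and dyadic summation yields \eqref{tail}. Also $N(\Lambda)\le|\Omega|$.

For $\varepsilon\le1$, the trace inequality $\|y\|^2_{L^2(\p\Omega)}\le Q(\varepsilon^{-1}\|y\|^2+\varepsilon\|\nabla y\|^2)$ with $y=1-\chi$ gives $G(\varepsilon)\ge\varepsilon/Q$. By \eqref{tail} with $\gamma=1$, we get $N(\Lambda)\ge\varepsilon/Q-Q\varepsilon^2\Lambda^{1/2}$. For $\Lambda\ge1$ we take $\varepsilon$ to be a small multiple of $\Lambda^{-1/2}$, and for $\Lambda<1$ we use monotonicity. Finally, $1\in\check H^{1/2}$ would force $\Lambda^{1/2}N(\Lambda)\to0$.
\end{proof}

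Following \cite{Zheng}, we split $k=k_0+\rho$ with $k_0(t):=t^{\alpha_0-1}/\Gamma(\alpha_0)$. Since $|\alpha(t)-\alpha_0|\le Qt$, the factor $t^{a-\alpha_0}$ is bounded for $a$ between $\alpha_0$ and $\alpha(t)$. The mean value theorem in the exponent then gives
\begin{equation}\label{rho}
k(t)\le Qt^{\alpha_0-1},\qquad\rho(0^+)=0,\qquad|\rho'(t)|\le Qt^{\alpha_0-1}(1+|\ln t|).
\end{equation}
Thus $Ky:=\rho'*y$ is bounded on $L^2(0,T)$. For $\lambda>0$ and $y\in H^1(0,T)$ with $y(0)=0$, define
$$L_\lambda y:=y'+\lambda k*y',\qquad L^0_\lambda y:=y'+\lambda k_0*y',\qquad\text{so that}\quad L_\lambda=L_\lambda^0+\lambda K.$$
The equation $L_\lambda y=F$ is a Volterra equation of the second kind for $y'$. Hence $S_\lambda:=L_\lambda^{-1}$ is a convolution operator defined on all of $L^2(0,T)$.

\begin{lemma}\label{lem:S}
For $\lambda>0$, $F\in L^2(0,T)$ and $0<\delta\le T$,
$$\|\p_tS_\lambda F\|\le Q\|F\|,\qquad\lambda\|S_\lambda F\|_{L^2(0,\delta)}\le Q\delta^\beta\|F\|.$$
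\end{lemma}
\begin{proof}
Extend $F$ and $\rho'$ by zero. The Laplace symbol of $L^0_\lambda+\lambda K$ is $w+\lambda w^\beta+\lambda\widehat{\rho'}(w)$. For $\operatorname{Re}w>0$ the angle between $w$ and $w^\beta$ is acute, so $|w+\lambda w^\beta|\ge\max\{|w|,\lambda|w|^\beta\}$. If $(\operatorname{Re}w)^\beta\ge1+2\|\rho'\|_{L^1}$, the modulus of the full symbol is at least half of this maximum. The Paley--Wiener and Plancherel theorems give $\|y'\|+\lambda\|k_0*y'\|\le Q\|F\|$ for $y=S_\lambda F$. As $y=\frac{t^{\beta-1}}{\Gamma(\beta)}*(k_0*y')$, Young's inequality on $(0,\delta)$ finishes the proof.
\end{proof}

The adjoints $L_\lambda^*$ and $S_\lambda^*$ are obtained by reversing time, and the domain of $L_\lambda^*$ is
$$Y:=\{z\in H^1(0,T):z(T)=0\}.$$
Write $L_i:=L_{\lambda_i}$ and $S_i:=S_{\lambda_i}$. The solution of \eqref{state} is $u=S(q+c)$, where $SF:=\sum_i(S_iF_i)\phi_i$, and we put $L:=S^{-1}$. Lemma \ref{lem:S} recovers the estimate of \cite[Theorem 4.2]{LLQ}. In particular,
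\begin{equation}\label{maxreg}
\|ASF\|+\|AS^*F\|\le Q\|F\|.
\end{equation}

\subsection{Equivalent reformulation}
Let $(B\eta)(\bm x,t):=\eta(t)$ for $\eta\in L^2(0,T)$, so that the constraint reads $B^*c\ge0$. Define
$$\cH:=\kappa+S^*S,\qquad M:=B^*\cH^{-1}B,\qquad W:=S\cH^{-1}B,\qquad Z:=S^*W.$$
The operator $M$ is bounded, self-adjoint and coercive on $L^2(0,T)$. Its definition and \eqref{maxreg} give
\begin{equation}\label{energy}
\|\eta\|_M^2=\|W\eta\|^2+\kappa\|\cH^{-1}B\eta\|^2,\qquad
\|AW\eta\|+\kappa^{-1/2}\|AZ\eta\|\le Q\kappa^{-1/2}\|\eta\|_M.
\end{equation}

The unconstrained minimizer is $c_\un:=\cH^{-1}S^*(u_d-Sq)$. Denote its state by $u_\un$ and its adjoint state by $z_\un:=S^*(u_\un-u_d)=-\kappa c_\un$. The unconstrained problem decouples in the eigenbasis. Comparing each mode with the zero control gives
\begin{equation}\label{free}
\|A(u_\un-u_d)\|^2+\kappa^{-1}\|Az_\un\|^2\le\|A(u_d-Sq)\|^2\le Q.
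\end{equation}
We set $f:=-B^*c_\un$ and
$$c[\eta]:=c_\un+\cH^{-1}B\eta,\qquad u[\eta]:=u_\un+W\eta,\qquad z[\eta]:=z_\un+Z\eta.$$
These functions satisfy
\begin{equation}\label{linear}
u[\eta]=S(q+c[\eta]),\quad z[\eta]=S^*(u[\eta]-u_d),\quad\kappa c[\eta]+z[\eta]=B\eta,\quad B^*c[\eta]=M\eta-f.
\end{equation}

\begin{theorem}\label{thm:obst}
There is a unique $\mu\in L^2(0,T)$ such that
\begin{equation}\label{obst}
\mu\ge0,\qquad n:=M\mu-f\ge0,\qquad\ip n\mu=0.
\end{equation}
The optimal control, state and adjoint state are $c=c[\mu]$, $u=u[\mu]$ and $z=z[\mu]$. Furthermore, $\mu=\max\{0,(z,1)/|\Omega|\}$ and $\|\mu\|_M^2\le2J_\kappa$.
\end{theorem}
\begin{proof}
System \eqref{obst} characterizes the minimizer of $\frac12\|\eta\|_M^2-\ip f\eta$ over $\eta\ge0$. The cost of a control $\tilde c$ is that of $c_\un$ plus $\frac12\|\tilde c-c_\un\|_{\cH}^2$. The control $c=c[\mu]$ is admissible, and $\ip{\cH(c-c_\un)}{\tilde c-c}=\ip\mu{B^*\tilde c}\ge0$ for $\tilde c\in U_{ad}$. So $c$ is optimal, and $\|\mu\|_M^2=\|c-c_\un\|_{\cH}^2\le2J_\kappa$. The formula for $\mu$ follows from $\kappa n+(z,1)=|\Omega|\mu$ and \eqref{obst}.
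\end{proof}

We also need these operators mode by mode. For $\eta\in L^2(0,T)$, the function $\zeta_i=\zeta_i(\eta):=S_i^*S_i(\kappa+S_i^*S_i)^{-1}\eta$ is the unique element of $Y$ with
\begin{equation}\label{zeta}
\kappa\ip{L_i^*\zeta_i}{L_i^*y}+\ip{\zeta_i}y=\ip\eta y\qquad\forall y\in Y.
\end{equation}
We have $\|\zeta_i\|\le\|\eta\|$, and
\begin{gather}
Z\eta=\sum_ia_i\zeta_i\phi_i,\qquad W\eta=\sum_ia_i(L_i^*\zeta_i)\phi_i,\qquad M\eta=\kappa^{-1}\sum_ia_i^2(\eta-\zeta_i),\label{modes}\\
\|\eta\|_M^2=\sum_ia_i^2\min_{\zeta\in Y}\big(\|L_i^*\zeta\|^2+\kappa^{-1}\|\eta-\zeta\|^2\big),\label{minform}
\end{gather}
where the $i$th minimum is attained only at $\zeta_i$.

\section{Analysis of auxiliary problem}\label{S:aux}
The auxiliary problem is \eqref{cost}--\eqref{state} with the constant exponent $\alpha_0$, the source $0$ and the time-independent target $v$. Its operators and solutions carry the superscript $0$, as in $M^0$, $f^0$, $\mu^0$ and $n^0$. It is a special case of our setting, so all general estimates apply to it.

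\subsection{Estimates of the energy}
For a function $z$ on $(0,T)$, let $\bar z$ be its even extension to $\R$ that vanishes for $|t|>T$, and put $|z|_\nu:=\|\bar z\|_{H^\nu(\R)}$. A \emph{normal contraction} is a $1$-Lipschitz map $\Phi:\R\to\R$ with $\Phi(0)=0$.

\begin{lemma}\label{lem:markov}
For $\lambda>0$, $z\in Y$ and every normal contraction $\Phi$,
\begin{equation}\label{coer}
|z|_1+\lambda|z|_\beta\le Q\|L_\lambda^{0*}z\|,\qquad\|L_\lambda^{0*}z\|\simeq\|L_\lambda^*z\|,\qquad\|L_\lambda^{0*}\Phi(z)\|\le\|L_\lambda^{0*}z\|.
\end{equation}
Consequently, for $\eta\in L^2(0,T)$,
\begin{equation}\label{markov}
\|\eta\|_M\simeq\|\eta\|_{M^0},\qquad\|\Phi(\eta)\|_{M^0}\le\|\eta\|_{M^0},\qquad\|\zeta_i^0(\eta)\|_{L^\infty}\le\|\eta\|_{L^\infty}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\cL$ be the Fourier multiplier on $\R$ with symbol $w+\lambda w^\beta$, where $w=-\mathrm i\omega$. It is a sum of right-sided derivatives. So if $X\in H^1(\R)$ equals $\bar z$ on $(0,\infty)$, then $\cL X$ equals $L_\lambda^{0*}z$ on $(0,T)$ and vanishes on $(T,\infty)$. We claim that
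\begin{equation}\label{trace}
\|L_\lambda^{0*}z\|=\inf\big\{\|\cL X\|_{L^2(\R)}:X\in H^1(\R),\ X=\bar z\text{ on }(0,\infty)\big\}.
\end{equation}
Only ``$\ge$'' needs proof. For $\varepsilon>0$ put
$$X_\varepsilon:=(\cL+\varepsilon)^{-1}\big[\mathbf 1_{(0,\infty)}(\cL+\varepsilon)\bar z\big]\in H^1(\R).$$
The function $(w+\lambda w^\beta+\varepsilon)^{-1}$ is bounded and analytic for $\operatorname{Re}w>0$. Hence $(\cL+\varepsilon)^{-1}$ preserves support in $(-\infty,0]$, which shows that $X_\varepsilon=\bar z$ on $(0,\infty)$. Since the symbol of $\cL$ has nonnegative real part,
$$\|\cL X_\varepsilon\|_{L^2(\R)}\le\|(\cL+\varepsilon)X_\varepsilon\|_{L^2(\R)}=\|(L_\lambda^{0*}+\varepsilon)z\|.$$
Letting $\varepsilon\to0$ proves \eqref{trace}.

The squared modulus of the symbol is $\omega^2+2\lambda\cos(\pi\alpha_0/2)|\omega|^{1+\beta}+\lambda^2|\omega|^{2\beta}$. Therefore, with positive constants $C_1,C_2$ depending only on $\alpha_0$,
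$$\|\cL X\|_{L^2(\R)}^2=\|X'\|^2_{L^2(\R)}+\iint_{\R^2}|X(t)-X(t')|^2\Big(\frac{C_1\lambda}{|t-t'|^{2+\beta}}+\frac{C_2\lambda^2}{|t-t'|^{1+2\beta}}\Big)dt\,dt'.$$
No term increases when $X$ is replaced by $\Phi(X)$, so \eqref{trace} gives the third relation in \eqref{coer}.

The integral of $|\bar z(t)-\bar z(t')|^2|t-t'|^{-1-2\beta}$ over $(0,\infty)^2$ is at least a quarter of its integral over $\R^2$. It is also at least $\|z\|^2/Q$, as one sees by restricting $t'$ to $(T,2T)$. Together with \eqref{trace} and $|z|_1\le Q\|z'\|$, this proves the first relation. The second follows from $L_\lambda^*-L_\lambda^{0*}=\lambda K^*$, since Lemma \ref{lem:S} bounds $\lambda\|z\|$ by both $Q\|L_\lambda^*z\|$ and $Q\|L_\lambda^{0*}z\|$.

The first relation in \eqref{markov} now follows from \eqref{minform}. For the second, use $\Phi(\zeta_i^0)$ as a competitor in \eqref{minform}. For the third, truncating $\zeta_i^0$ at the levels $\pm\|\eta\|_{L^\infty}$ does not increase the $i$th functional, whose minimizer is unique.
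\end{proof}

\begin{lemma}\label{lem:dual}
Let $1/p=1/2+\beta/4$. Then
\begin{equation}\label{dual}
\|m\|_{M^{-1}}^2\le Q\big(\kappa\|m\|^2+\kappa^{3/4}\|m\|_{L^p}^2\big)\qquad\forall m\in L^2(0,T).
\end{equation}
Furthermore, $J_\kappa\le Q\theta$, and $J_\kappa\le Q\kappa^{3/4}$ if $v=0$.
\end{lemma}
\begin{proof}
Write $\langle\omega\rangle:=(1+\omega^2)^{1/2}$, and let $\mathcal F$ be the Fourier transform. By \eqref{minform} and \eqref{coer},
$$Q\|\eta\|_M^2\ge\int_\R\sum_ia_i^2\Big(\lambda_i^2\langle\omega\rangle^{2\beta}|\mathcal F\bar\zeta_i|^2+\kappa^{-1}|\mathcal F\bar\eta-\mathcal F\bar\zeta_i|^2\Big)d\omega
\ge\frac1{2\kappa}\int_\R N\big(\kappa^{-1/2}\langle\omega\rangle^{-\beta}\big)|\mathcal F\bar\eta|^2d\omega.$$
Lemma \ref{lem:tail} then gives
$$\int_\R\big(\kappa+\kappa^{3/4}\langle\omega\rangle^{-\beta/2}\big)^{-1}|\mathcal F\bar\eta|^2d\omega\le Q\|\eta\|_M^2.$$
Pairing $\bar\eta$ with the zero extension of $m$ and using $L^p(\R)\hookrightarrow H^{-\beta/4}(\R)$ proves \eqref{dual}.

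The function $\tilde u:=u_d-(1-t/\theta)_+v$ is the state of the control $\tilde c:=\p_t\tilde u+k*A\p_t\tilde u-q$. By Young's inequality,
$$\|\tilde c\|\le Q(1+\theta^{-1/2}\|Av\|),\qquad\|\tilde c\|_{L^p(L^2)}\le Q(1+\theta^{1/p-1}\|Av\|).$$
With $m:=-B^*\tilde c$, the control $\tilde c+\cH^{-1}BM^{-1}m$ has zero spatial integral and is admissible. By \eqref{energy} and \eqref{dual},
$$J_\kappa\le\|\tilde u-u_d\|^2+\kappa\|\tilde c\|^2+\|m\|_{M^{-1}}^2\le Q\kappa^{3/4}+Q\|Av\|^2\big(\theta+\kappa\theta^{-1}+\kappa^{3/4}\theta^{-(1+\alpha_0)/2}\big).$$
The claims follow because $\kappa^{1/2}\le\theta$ and $\kappa^{3/4}\theta^{-(1+\alpha_0)/2}=\theta$.
\end{proof}

\subsection{Decomposition of the multiplier}
Let $j_*\ge0$ be the largest integer with $2^{-j_*}\ge\theta$. For $0\le j\le j_*$ we introduce a duration, a layer width and an energy,
$$t_j:=2^{-j},\qquad\ell_j:=\kappa^{1/4}t_j^{-\beta/2},\qquad s_j:=\kappa^{3/4}t_j^{-(1+\alpha_0)/2}.$$
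The sequences $\ell_j$ and $s_j$ increase geometrically, $s_{j_*}\simeq\theta$, and
\begin{equation}\label{scales}
s_jt_j\ell_j=\kappa=\ell_j^4t_j^{2\beta},\qquad\ell_j\le1,\qquad s_j\le\theta\le t_j,\qquad s_j^{1/2}\le\ell_j^r.
\end{equation}
To check the last inequality, note that $\ell_j^3=s_jt_j^{2\alpha_0-1}$. This is at least $s_j$ if $\alpha_0\le\frac12$, and at least $s_j^{2\alpha_0}$ if $\alpha_0>\frac12$.

\begin{theorem}\label{thm:dec}
The auxiliary multiplier can be written as $\mu^0=\sum_{j=0}^{j_*}\eta_j$ with $\eta_j\ge0$ and
\begin{equation}\label{atoms}
\|\eta_j\|_M^2\le Qs_j,\qquad|\{\eta_j\ne0\}|\le Qt_j,\qquad\|\eta_j\|^2\le Qs_j^2t_j.
\end{equation}
\end{theorem}
\begin{proof}
For bounded $\eta$, integration by parts and \eqref{modes} give
$$\ip{f^0}\eta=-\ip v{W^0\eta}=-\sum_ia_iv_i\Big(\zeta_i^0(0)+\lambda_i\int_0^Tk_0\zeta_i^0\,dt\Big),$$
where $\zeta_i^0(0)$ is the value of $\zeta_i^0(\eta)$ at $t=0$. Since $\sum_i|a_iv_i|(1+\lambda_i)\le Q\|Av\|$, we obtain from \eqref{markov} that $|\ip{f^0}\eta|\le Q\|\eta\|_{L^\infty}$.

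Let $\Phi$ be a bounded nondecreasing normal contraction. Then $x\mapsto x-2\Phi(x)$ is also a normal contraction, so $\|\mu^0-2\Phi(\mu^0)\|_{M^0}\le\|\mu^0\|_{M^0}$. We expand the square and use $n^0\Phi(\mu^0)=0$ to get
\begin{equation}\label{trunc}
\|\Phi(\mu^0)\|_{M^0}^2\le\ip{M^0\mu^0}{\Phi(\mu^0)}=\ip{f^0}{\Phi(\mu^0)}\le Q\|\Phi(\mu^0)\|_{L^\infty}.
\end{equation}

Set $\hat s_0:=0$, $\hat s_j:=s_j$ for $1\le j\le j_*$, $\hat s_{j_*+1}:=\infty$, and
$$\eta_j:=\min\{\mu^0,\hat s_{j+1}\}-\min\{\mu^0,\hat s_j\}.$$
For $j<j_*$, the first bound in \eqref{atoms} follows from \eqref{trunc} and \eqref{markov}. For $j=j_*$ it follows from \eqref{markov}, Theorem \ref{thm:obst} and Lemma \ref{lem:dual}, which give $\|\eta_{j_*}\|_{M^0}^2\le\|\mu^0\|_{M^0}^2\le Q\theta$.

The second bound is trivial for $j=0$. For $j\ge1$, suppose that $\{\mu^0>s_j\}$ has measure $g>0$. We pair its indicator function with $\min\{\mu^0,s_j\}$ and apply \eqref{dual} and \eqref{trunc} to obtain
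$$s_j^2g^2\le Qs_j\big(\kappa g+\kappa^{3/4}g^{1+\beta/2}\big),\qquad\text{that is,}\qquad1\le Q\big(\ell_jt_j/g+(t_j/g)^{(1+\alpha_0)/2}\big).$$
Hence $g\le Qt_j$.

Finally, \eqref{dual} and H\"older's inequality give
$$\|\eta_j\|_{M^{-1}}^2\le Q\big(\kappa+\kappa^{3/4}t_j^{\beta/2}\big)\|\eta_j\|^2\le Qs_jt_j\|\eta_j\|^2.$$
The third bound follows from $\|\eta_j\|^2\le\|\eta_j\|_M\|\eta_j\|_{M^{-1}}$.
\end{proof}

The next lemma shows that $\eta_j$ generates a layer of width $\ell_j$. We put
$$\gamma_*:=\tfrac12+\min\{2,1/\beta\}>\tfrac32,\qquad\sigma:=\min\{\beta,\tfrac25\}.$$

\begin{lemma}\label{lem:width}
For $\frac12<\gamma<\gamma_*$,
\begin{equation}\label{width}
\|W\eta_j\|_{L^2(\check H^\gamma)}^2+\kappa^{-1}\|Z\eta_j\|_{L^2(\check H^\gamma)}^2\le Qs_j\ell_j^{-2\gamma},
\end{equation}
and the same holds for $W^0$ and $Z^0$. In addition, $\|AW\eta_j\|^2\le Q\kappa^{-1}s_jt_j^{2\sigma}$.
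\end{lemma}
\begin{proof}
Let $\zeta_i=\zeta_i(\eta_j)$ and $\pi_i:=\|L_i^*\zeta_i\|^2+\kappa^{-1}\|\zeta_i\|^2$. The left side of \eqref{width} is $\sum_ia_i^2\lambda_i^\gamma\pi_i$. Let $0\le\nu\le1$ with $\nu\beta<\frac12$. By \eqref{zeta}, the support bound in \eqref{atoms}, and the H\"older and Sobolev inequalities,
\begin{equation}\label{pi}
\kappa\pi_i=\ip{\eta_j}{\zeta_i}\le Qt_j^{\nu\beta}\|\eta_j\|\,|\zeta_i|_{\nu\beta}.
\end{equation}
Interpolation and \eqref{coer} give $|\zeta_i|_{\nu\beta}^2\le Q\kappa^{1-\nu}\lambda_i^{-2\nu}\pi_i$. With \eqref{scales} and \eqref{atoms}, this yields
$$\pi_i\le Qs_j\ell_j^{-1}(\lambda_i\ell_j^2)^{-2\nu}.$$
We take $\nu=0$ for $\lambda_i\le\ell_j^{-2}$. For $\lambda_i>\ell_j^{-2}$ we take $\nu$ with $\gamma-2\nu<\frac12$, which is possible because $\gamma<\gamma_*$. Then \eqref{tail} proves \eqref{width}. The argument is the same with $L_i^0$ in place of $L_i$.

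For the last claim, the modes $\lambda_i\le\ell_j^{-2}$ contribute at most $Qs_j\ell_j^{-4}\le Q\kappa^{-1}s_jt_j^{2\sigma}$ to $\sum_ia_i^2\lambda_i^2\pi_i$. For the other modes, we use \eqref{pi} with $\nu\beta=\sigma$ and $|\zeta_i|_\sigma\le|\zeta_i|_\beta\le Q\lambda_i^{-1}\pi_i^{1/2}$. This gives $\lambda_i^2\pi_i\le Q\kappa^{-1}s_jt_j^{2\sigma}\ell_j^{-1}$, and we conclude by $N(\ell_j^{-2})\le Q\ell_j$.
\end{proof}

\section{Analysis of optimal control}\label{S:opt}
\subsection{Upper bounds for the regularity}
We return to the variable exponent and general data. The distance between $\mu$ and $\mu^0$ will be measured by
$$\Sigma:=\sum_{j=0}^{j_*}s_j^{1/2}t_j^\sigma=\kappa^{3/8}\sum_{j=0}^{j_*}t_j^{\sigma-(1+\alpha_0)/4}.$$
The last exponent is positive for $\alpha_0<\frac35$ and equals $(3-5\alpha_0)/4$ for $\alpha_0\ge\frac35$. Hence
\begin{equation}\label{Sigma}
\kappa^{3/8}\le\Sigma\le Q\kappa^{1/2-b},
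\end{equation}
with an additional factor $1+|\ln\kappa|$ on the right if $\alpha_0=\frac35$. In all cases,
\begin{equation}\label{Sigma2}
\Sigma\le Q\kappa^{r/4}=Q\ell_0^r.
\end{equation}
For $\alpha_0<\frac35$ this follows from $\Sigma\le Q\kappa^{3/8}$. Otherwise $\sigma=\beta$, and we sum the bounds $s_j^{1/2}t_j^\beta\le\kappa^{1/2}\ell_j^{r-2}$ from \eqref{scales}.

\begin{theorem}\label{thm:comp}
Let $\hat\mu:=M^{-1}(n^0+f)$. Then $\|\mu-\mu^0\|_M\le\|\hat\mu-\mu^0\|_M\le Q\Sigma$.
\end{theorem}
\begin{proof}
By \eqref{obst} for the two problems, $\ip{M(\mu-\hat\mu)}{\mu-\mu^0}=\ip{n-n^0}{\mu-\mu^0}\le0$. This gives the first inequality. Since
$$M(\hat\mu-\mu^0)=(f-f^0)-\sum_j(M-M^0)\eta_j,$$
it remains to show that
\begin{equation}\label{two}
\|f-f^0\|_{M^{-1}}\le Q\kappa^{3/8},\qquad\|(M-M^0)\eta_j\|_{M^{-1}}^2\le Qs_jt_j^{2\sigma}.
\end{equation}

Put $\delta:=c_\un-c_\un^0$ and $y:=(u_\un-u_d)-(u_\un^0-v)$. Subtracting the two unconstrained optimality systems and using $L=L^0+KA$, we find
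$$Ly=\delta+F_1,\qquad\kappa L^*\delta=-y+F_2,$$
where $F_1:=q-L(u_d-v)-KAu_\un^0$ and $F_2:=K^*Az_\un^0$. By \eqref{data} and \eqref{free}, $\|F_1\|\le Q$ and $\|F_2\|^2\le Q\kappa$. Therefore
$$\kappa\ip{\delta+F_1}\delta=\ip y{F_2-y}\le Q\kappa,$$
which gives $\|\delta\|\le Q$. As $f-f^0=-B^*\delta$, the first bound in \eqref{two} follows from \eqref{dual}.

For the second bound, let $\xi\in L^2(0,T)$, $\psi_i:=\zeta_i(\xi)$ and $\zeta_i^0:=\zeta_i^0(\eta_j)$. By \eqref{zeta}, \eqref{modes} and the symmetry of $M$,
\begin{align*}
\ip{(M-M^0)\eta_j}\xi&=\sum_ia_i^2\big(\ip{L_i^*\zeta_i^0}{L_i^*\psi_i}-\ip{L_i^{0*}\zeta_i^0}{L_i^{0*}\psi_i}\big)\\
&=\sum_ia_i^2\big(\lambda_i\ip{K^*\zeta_i^0}{L_i^*\psi_i}+\ip{L_i^{0*}\zeta_i^0}{\lambda_iK^*\psi_i}\big).
\end{align*}
The convolution $K^*$ maps $Y$ into itself and commutes with $L_i^{0*}$. Hence \eqref{coer} gives $\lambda_i|K^*\psi_i|_\sigma\le Q\|L_i^*\psi_i\|$. Since $\sigma<\frac12$, multiplication by $\mathbf 1_{(0,\infty)}$ is bounded on $H^\sigma(\R)$. With $\cL$ as in Lemma \ref{lem:markov} for $\lambda=\lambda_i$, it follows for $\zeta,\psi\in Y$ that
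$$|\ip{L_i^{0*}\zeta}\psi|\le Q\|\cL\bar\zeta\|_{H^{-\sigma}(\R)}|\psi|_\sigma\le Q\big(|\zeta|_{1-\sigma}+\lambda_i|\zeta|_{\beta-\sigma}\big)|\psi|_\sigma.$$
Moreover, $\sum_ia_i^2\|L_i^*\psi_i\|^2=\|W\xi\|^2\le\|\xi\|_M^2$. The Cauchy--Schwarz inequality thus leads to
\begin{equation}\label{pert}
\|(M-M^0)\eta_j\|_{M^{-1}}^2\le Q\sum_ia_i^2|\zeta_i^0|_{1-\sigma}^2+Q\sum_ia_i^2\lambda_i^2|\zeta_i^0|_{\beta-\sigma}^2.
\end{equation}

By interpolation, \eqref{coer}, $\|\zeta_i^0\|\le\|\eta_j\|$ and H\"older's inequality, the first sum is at most
$$Q\|\eta_j\|^{2\sigma}\|W^0\eta_j\|^{2-2\sigma}\le Qs_j(s_jt_j)^\sigma\le Qs_jt_j^{2\sigma}.$$
For the second sum let $\nu:=\sigma/\beta$, and note that $\frac12<2\nu<\gamma_*$. Interpolation gives
$$\lambda_i^2|\zeta_i^0|_{\beta-\sigma}^2\le Q(\kappa\lambda_i^2)^\nu\big(\|L_i^{0*}\zeta_i^0\|^2+\kappa^{-1}\|\zeta_i^0\|^2\big).$$
By \eqref{width} with $\gamma=2\nu$, the second sum in \eqref{pert} is at most $Q\kappa^\nu s_j\ell_j^{-4\nu}=Qs_jt_j^{2\sigma}$. This proves \eqref{two}.
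\end{proof}

\begin{theorem}\label{thm:reg}
Under \eqref{data}, the optimal state satisfies
$$\|u\|_{L^2(\check H^\gamma)}\le Q\quad(0\le\gamma<r),\qquad\|u\|_{L^2(\check H^2)}\le Q\kappa^{-b},$$
where the last bound carries an additional factor $1+|\ln\kappa|$ if $\alpha_0=\frac35$.
\end{theorem}
\begin{proof}
Write $u=u_\un+\sum_jW\eta_j+W(\mu-\mu^0)$. Interpolation in \eqref{energy} gives
\begin{equation}\label{rem}
\|W\xi\|_{L^2(\check H^\gamma)}\le Q\ell_0^{-\gamma}\|\xi\|_M,\qquad0\le\gamma\le2.
\end{equation}
Since $r>\frac12$, we may assume $\frac12<\gamma<r$ in the first claim. Then \eqref{free}, \eqref{scales}, \eqref{width}, Theorem \ref{thm:comp} and \eqref{Sigma2} give $\|u\|_{L^2(\check H^\gamma)}\le Q+Q\sum_j\ell_j^{r-\gamma}\le Q$. Likewise, the last estimate of Lemma \ref{lem:width} and \eqref{rem} give $\|Au\|\le Q+Q\kappa^{-1/2}\Sigma$, and we apply \eqref{Sigma}.
\end{proof}

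\subsection{Boundary layers}
We now show that the widest and the narrowest layers both occur. Put
$$(s,\ell):=\big(\theta,\kappa^{\alpha_0/(3+\alpha_0)}\big)\ \text{ in class (A)},\qquad(s,\ell):=\big(\kappa^{3/4},\kappa^{1/4}\big)\ \text{ in class (B)}.$$
Then $s^{1/2}=\ell^{3/(4\alpha_0)}$ in class (A), and $s^{1/2}=\ell^{3/2}$ in class (B). Let $\Pi_\Lambda$ be the orthogonal projection onto the modes with $\lambda_i>\Lambda$. For a time interval $\cI$, we write $\|\cdot\|_\cI$ for the $L^2$ norm with time restricted to $\cI$.

\begin{theorem}\label{thm:layer}
Suppose that the data belong to class (A) or (B). There are constants $Q_1,\varepsilon>0$ such that, with $\cI:=(0,Q_1\theta)$ in class (A) and $\cI:=(0,T)$ in class (B),
\begin{equation}\label{layer}
\|\Pi_{\varepsilon\ell^{-2}}(u-u_d)\|_\cI\ge s^{1/2}/Q
\end{equation}
for all sufficiently small $\kappa$. For such $\kappa$ and $0\le\gamma\le2$,
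\begin{equation}\label{layer2}
J_\kappa\simeq\|u-u_d\|^2\simeq s,\qquad\|u\|_{L^2(\check H^\gamma)}\ge s^{1/2}\ell^{-\gamma}/Q.
\end{equation}
In class (A) we also have $\|u\|_{L^\infty(\Omega\times(0,T))}\ge\kappa^{-\alpha_0/(6+2\alpha_0)}/Q$.
\end{theorem}
\begin{proof}
Let $y:=u-u_d$. We first establish
\begin{equation}\label{three}
\|y\|\le Qs^{1/2},\qquad\|Ay\|_\cI\le Qs^{1/2}\ell^{-2},\qquad\|(Ay,1)\|_\cI\ge s^{1/2}\ell^{-3/2}/Q.
\end{equation}
Lemma \ref{lem:dual} gives the first bound, together with $\|c\|\le Q(s/\kappa)^{1/2}$.

In class (A), let $m_0:=-(v,1)>0$. We integrate \eqref{state} over $\Omega\times(0,t)$ and use $(c,1)\ge0$ to obtain
$$k*(Au,1)(t)=\int_0^t(q+c,1)\,dt'-(u(t),1)\ge m_0-Qt^{1/2}-|\Omega|^{1/2}\|y(t)\|.$$
Fix $Q_1$ so large that $|\Omega|^{1/2}\|y\|\le\frac14m_0(Q_1\theta)^{1/2}$. For small $\kappa$ we then have $\cI\subset(0,T)$ and $\|k*(Au,1)\|_\cI\ge\frac12m_0|\cI|^{1/2}$. As $\|k\|_{L^1(\cI)}\le Q\theta^{\alpha_0}=Q\ell^{3/2}$, Young's inequality gives $\|(Au,1)\|_\cI\ge s^{1/2}\ell^{-3/2}/Q$. Lemma \ref{lem:S} gives
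$$\|Au\|_\cI\le Q\theta^\beta(\theta/\kappa)^{1/2}=Qs^{1/2}\ell^{-2}.$$
Since $\|Au_d\|_\cI\le Qs^{1/2}$ and $\ell\to0$, we arrive at \eqref{three}.

In class (B) we have $y=S(c-c_d)$, so $\|Ay\|\le Q\kappa^{-1/8}=Qs^{1/2}\ell^{-2}$. As $c_d\notin U_{ad}$, there is a nonnegative $\varphi\in C_c^\infty(0,T)$ with $\ip{B^*c_d}\varphi=-1$. Hence
$$1\le\ip{B^*(c-c_d)}\varphi=-\ip{(y,1)+k*(Ay,1)}{\varphi'}\le Q\big(\|y\|+\|(Ay,1)\|\big).$$
This gives \eqref{three}, because $\|y\|\to0$ and $s^{1/2}\ell^{-3/2}=1$.

In both classes, we split $(Ay,1)=\sum_ia_i\lambda_iy_i$ at $\Lambda_1:=\varepsilon\ell^{-2}$ and $\Lambda_2:=\varepsilon^{-1}\ell^{-2}$, where $0<\varepsilon<1$. By \eqref{tail} and \eqref{three}, with $Q$ independent of $\varepsilon$,
\begin{align*}
\|(Ay,1)\|_\cI&\le Q\big(\Lambda_1^{3/4}\|y\|_\cI+\Lambda_2^{3/4}\|\Pi_{\Lambda_1}y\|_\cI+\Lambda_2^{-1/4}\|Ay\|_\cI\big)\\
&\le Q\ell^{-3/2}\big(\varepsilon^{1/4}s^{1/2}+\varepsilon^{-3/4}\|\Pi_{\Lambda_1}y\|_\cI\big).
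\end{align*}
A small fixed $\varepsilon$ yields \eqref{layer}. The relations \eqref{layer2} follow from \eqref{layer}, Lemma \ref{lem:dual} and $\|\Pi_{\Lambda_1}u_d\|_\cI\le Q\ell^2|\cI|^{1/2}=o(s^{1/2})$.

For the last claim, let $\chi:=(1+\delta^2A)^{-1}1$ with $\delta>0$. The maximum principle gives $0\le\chi\le1$, and \eqref{G} gives $(1-\chi,1)=G(\delta)\le Q\delta$. From $(Ay,1)=(Ay,1-\chi)+\delta^{-2}(y,1-\chi)$ we get
$$\|(Ay,1)\|_\cI\le Q\delta^{1/2}\|Ay\|_\cI+Q\delta^{-1}|\cI|^{1/2}\|y\|_{L^\infty}.$$
In class (A), taking $\delta$ to be a small multiple of $\ell$ and using \eqref{three} shows that $\|y\|_{L^\infty}\ge\ell^{-1/2}/Q$. The target is bounded by \eqref{data} and $d\le3$, so the claim follows.
\end{proof}

By \eqref{layer2}, for every $\alpha$ one of the two classes gives states that are unbounded in $L^2(\check H^\gamma)$ for all $\gamma>r$. With $\gamma=2$, classes (B) and (A) give the two exponents in the definition of $b$. So neither $r$ nor $b$ can be improved in Theorem \ref{thm:reg}.

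\subsection{Sharp weight for a fixed penalty}
The failure of $1\in\check H^{1/2}$ also limits the temporal regularity when $\kappa$ is fixed.

\begin{theorem}\label{thm:weight}
Fix $\kappa$. In addition to \eqref{data}, suppose that $q\in H^1(L^2)$, $q(\cdot,0)\in\check H^{1/2}$ and $(z(\cdot,0),1)>0$. Then, for $0\le\vartheta<\frac12$,
$$t^\vartheta\p_t^2u\in L^2(L^2)\quad\Longleftrightarrow\quad\vartheta>\frac12-\frac{\alpha_0}4.$$
For every $\kappa$ and $\alpha$, the hypotheses hold for $q=0$ and some $u_d=-\psi(t)\phi_1$ with $\psi\in C_c^\infty(0,T)$.
\end{theorem}
\begin{proof}
As $u-u_d\in L^2(\check H^2)$, Lemma \ref{lem:S} gives $z\in H^1(\check H^2)$. By Theorem \ref{thm:obst}, the function $F:=q+c=q+\kappa^{-1}(\mu-z)$ lies in $H^1(L^2)$, and $\mu(0)>0$. Lemma \ref{lem:tail} shows that $F(0)\in\check H^\gamma$ if and only if $\gamma<\frac12$.

Let $e(t):=E_{\alpha_0,1}(-t^{\alpha_0})$, where $E_{\alpha_0,1}$ is the Mittag-Leffler function, and let $e_i(t):=e(\lambda_i^{1/\alpha_0}t)$. We recall from \cite{Jin} that
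$$e_i+\lambda_ik_0*e_i=1,\qquad|e(t)|\le Qt^{-\alpha_0},\qquad0<-e'(t)\le Q\min\{t^{\alpha_0-1},t^{-1}\}.$$
Since $u_i'+\lambda_ik*u_i'=F_i$, it follows that
$$u_i'-F_i(0)e_i=S_i\big(F_i'-F_i(0)\lambda_iKe_i\big).$$
By \eqref{rho}, $\lambda_i|Ke_i|\le Q|\rho'|*t^{-\alpha_0}\le Q(1+|\ln t|)$. Thus Lemma \ref{lem:S} gives $\sum_i\|u_i''-F_i(0)e_i'\|^2<\infty$. Consequently, $t^\vartheta\p_t^2u\in L^2(L^2)$ if and only if
$$\sum_iF_i(0)^2\|t^\vartheta e_i'\|^2=\sum_iF_i(0)^2\lambda_i^{(1-2\vartheta)/\alpha_0}\int_0^{T\lambda_i^{1/\alpha_0}}t^{2\vartheta}e'(t)^2\,dt<\infty.$$
The integrals have a positive lower bound, and they are uniformly bounded if $\frac12-\alpha_0<\vartheta<\frac12$. So the series converges exactly when $(1-2\vartheta)/\alpha_0<\frac12$.

For the example, take $\psi\ge0$ with support in $(0,\varepsilon)$ and integral one. The kernel of $S_1$ solves $g+\lambda_1k*g=1$, so it is continuous with $g(0)=1$. Therefore $(S_1^*\psi)(0)\to1$ and $\|S_1^*\psi\|\to0$ as $\varepsilon\to0$. From $\cH c=S^*u_d+B\mu$ and $\ip{B\mu}c=0$, we get $\kappa\|c\|\le\|S_1^*\psi\|\to0$. Hence
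$$z(\cdot,0)=(S^*Sc)(\cdot,0)+(S_1^*\psi)(0)\phi_1\to\phi_1\quad\text{in }L^2(\Omega),$$
and $(z(\cdot,0),1)>0$ for small $\varepsilon$.
\end{proof}

\section{Numerical approximation}\label{S:num}
\subsection{Space-discrete scheme}
Let $V_h\subset H^1_0(\Omega)$ consist of the continuous piecewise linear functions on a quasi-uniform simplicial mesh of size $h\le1$. Let $P_h$, $R_h$ and $A_h$ be the $L^2$ projection, the Ritz projection and the discrete negative Laplacian. Define $S_hF:=y_h$ by $y_h+k*A_hy_h=1*P_hF$.

We replace $S$ by $S_h$ in \eqref{cost} and keep $U_{ad}$, which is the variational discretization of \cite{Hinze}. The proof of Theorem \ref{thm:obst} shows that its solution is characterized by
\begin{equation}\label{scheme}
\begin{gathered}
u_h=S_h(q+c_h),\qquad z_h=S_h^*(u_h-u_d),\qquad\kappa c_h+z_h=B\mu_h,\\
\mu_h\ge0,\qquad n_h:=B^*c_h\ge0,\qquad\ip{n_h}{\mu_h}=0.
\end{gathered}
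\end{equation}
Here $\mu_h=\max\{0,(z_h,1)/|\Omega|\}$, so \eqref{scheme} is the time-continuous form of the scheme in \cite[\S6.1]{LLQ}.

We use the standard estimates \cite{Tho}
\begin{equation}\label{ritz}
\|(I-R_h)y\|+h\|\nabla(I-R_h)y\|\le Qh^\gamma\|y\|_{\check H^\gamma},\qquad1\le\gamma\le2.
\end{equation}
For layers thinner than the mesh we need the first bound below, which is in the spirit of the mesh-dependent norms of \cite{BabOsb}.

\begin{lemma}\label{lem:ritz}
For $y\in H_0^1(\Omega)$ and $F\in L^2(L^2)$,
\begin{gather}
\|(I-R_h)y\|\le Q\big(\|y\|+h^{1/2}\|y\|^{1/2}\|\nabla y\|^{1/2}\big),\label{ritz2}\\
\|(S-S_h)F\|\le Q\|(I-R_h)SF\|,\qquad\|(S^*-S_h^*)F\|\le Q\|(I-R_h)S^*F\|.\label{galerkin}
\end{gather}
\end{lemma}
\begin{proof}
For $\psi\in L^2(\Omega)$ let $\varphi:=A^{-1}\psi$. Elementwise integration by parts gives
$$(R_hy,\psi)=(\nabla y,\nabla R_h\varphi)=\sum_E\int_Ey\,[\p_{\bm n}(R_h\varphi-\varphi)],$$
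where $E$ runs over the interior faces and $[\cdot]$ is the jump. The scaled trace inequality and \eqref{ritz} yield
$$\sum_E\|[\p_{\bm n}(R_h\varphi-\varphi)]\|_{L^2(E)}^2\le Qh\|\psi\|^2,\qquad\sum_E\|y\|_{L^2(E)}^2\le Q\big(h^{-1}\|y\|^2+\|y\|\|\nabla y\|\big).$$
This proves \eqref{ritz2}.

Next let $y:=SF$ and $\chi:=S_hF-P_hy$. Since $P_hA=A_hR_h$, we have $\chi+k*A_h\chi=k*A_h(R_h-P_h)y$. On an eigenspace of $A_h$ with eigenvalue $\lambda$, this reads $\chi=(I-\p_tS_\lambda)(R_h-P_h)y$. Lemma \ref{lem:S} gives $\|\chi\|\le Q\|(R_h-P_h)y\|$, and the first bound in \eqref{galerkin} follows. The second is obtained by reversing time.
\end{proof}

\subsection{Penalty-uniform error estimate}
The usual error analysis compares \eqref{scheme} with the exact optimality system. We compare it instead with the system obtained by deleting from the multiplier all slices whose layers the mesh cannot resolve.

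\begin{theorem}\label{thm:err}
Under \eqref{data}, for all $0<\kappa\le1$ and $0<h\le1$,
$$\|u-u_h\|_{L^2(L^2)}+\sqrt\kappa\,\|c-c_h\|_{L^2(L^2)}\le Qh^r,\qquad r=\min\Big\{\frac32,\frac3{4\alpha_0}\Big\}.$$
\end{theorem}
\begin{proof}
Suppose that $\tilde\mu,\xi\in L^2(0,T)$ satisfy
\begin{equation}\label{pair}
\tilde\mu\ge0,\qquad\tilde n:=M(\tilde\mu+\xi)-f\ge0,\qquad\ip{\tilde n}{\tilde\mu}=0.
\end{equation}
Put $\delta:=c[\tilde\mu]-c_h$, $e:=\cH^{-1}B\xi$ and $\cH_h:=\kappa+S_h^*S_h$. By \eqref{linear} and \eqref{scheme},
$$u[\tilde\mu]-u_h=S_h\delta+g_1,\qquad\cH_h\delta=B(\tilde\mu-\mu_h)-S_h^*g_1-g_2,$$
where $g_1:=(S-S_h)(q+c[\tilde\mu])$ and $g_2:=(S^*-S_h^*)(u[\tilde\mu]-u_d)$. We test the second equation with $\delta+e$. Since $B^*(\delta+e)=\tilde n-n_h$ and $\ip{\tilde\mu-\mu_h}{\tilde n-n_h}\le0$, we get
$$\|\delta+e\|_{\cH_h}\le\|g_1\|+\kappa^{-1/2}\|g_2\|+\|e\|_{\cH_h}.$$
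By \eqref{energy}, $\|e\|_{\cH_h}\le\|\xi\|_M+\|(S-S_h)e\|$. We combine these bounds with \eqref{energy}, \eqref{free}, \eqref{ritz} and \eqref{galerkin} to obtain
\begin{equation}\label{master}
\|u-u_h\|+\sqrt\kappa\,\|c-c_h\|\le Q\big(h^2+D(\tilde\mu)+\|\mu-\tilde\mu\|_M+\|\xi\|_M+\|(I-R_h)W\xi\|\big),
\end{equation}
where $D(\eta):=\|(I-R_h)W\eta\|+\kappa^{-1/2}\|(I-R_h)Z\eta\|$.

Fix $\gamma$ with $\frac32<\gamma<\min\{2,\gamma_*\}$. By \eqref{ritz}, \eqref{width} and \eqref{scales}, the resolved slices satisfy
\begin{equation}\label{resolved}
\sum_{\ell_j\ge h}D(\eta_j)\le Qh^\gamma\sum_{\ell_j\ge h}\ell_j^{r-\gamma}\le Qh^r.
\end{equation}

If $h\le\ell_0$, we choose $\tilde\mu=\mu$ and $\xi=0$. All slices are then covered by \eqref{resolved}. Moreover, \eqref{energy}, Theorem \ref{thm:comp} and \eqref{Sigma2} give $D(\mu-\mu^0)\le Qh^2\ell_0^{r-2}\le Qh^r$. So \eqref{master} proves the theorem in this case.

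If $h>\ell_0$, we choose
$$\tilde\mu:=\sum_{\ell_j\ge h}\eta_j,\qquad\xi:=\hat\mu-\tilde\mu=(\hat\mu-\mu^0)+\sum_{\ell_j<h}\eta_j.$$
Then $\tilde n=n^0$ and $0\le\tilde\mu\le\mu^0$, so \eqref{pair} holds. By \eqref{resolved}, $D(\tilde\mu)\le Qh^r$. Theorems \ref{thm:dec} and \ref{thm:comp}, with \eqref{scales} and \eqref{Sigma2}, give
$$\|\mu-\tilde\mu\|_M+\|\xi\|_M\le Q\sum_{\ell_j<h}\ell_j^r\le Qh^r.$$
Finally, $\|W\eta_j\|\le Q\ell_j^r$ and $\|\nabla W\eta_j\|\le Q\ell_j^{r-1}$ by \eqref{energy}, \eqref{atoms} and \eqref{width}. By \eqref{rem}, the function $W(\hat\mu-\mu^0)$ obeys the same bounds with $j=0$. We apply \eqref{ritz2} to each term of $\xi$ and use $r>\frac12$ to find
$$\|(I-R_h)W\xi\|\le Qh^{1/2}\sum_{\ell_j<h}\ell_j^{r-1/2}\le Qh^r.$$
Inserting these estimates in \eqref{master} finishes the proof.
\end{proof}

\begin{remark}
If the constraint is removed from both problems, the first step of the proof applies with $\tilde\mu=\xi=\mu=\mu_h=0$ and gives the uniform bound $Qh^2$. The loss of order below is therefore caused by the constraint.
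\end{remark}

\subsection{Lower bounds}
The following bounds concern the best approximation of the optimal state. They apply to every method with values in $V_h$.

\begin{theorem}\label{thm:low}
Suppose that the data belong to class (A) or (B). For every sufficiently small $h$ there is a penalty $\kappa\in(0,1]$ such that
\begin{align*}
&\text{in class (A):}&&\kappa\simeq h^{1+3/\alpha_0},&&\|u-P_hu\|_{L^2(L^2)}\ge h^{3/(4\alpha_0)}/Q,\quad\|u-P_hu\|_{L^\infty(L^2)}\ge1/Q;\\
&\text{in class (B):}&&\kappa\simeq h^4,&&\|u-P_hu\|_{L^2(L^2)}\ge h^{3/2}/Q.
\end{align*}
The same holds for continuous elements of any fixed degree on quasi-uniform meshes.
\end{theorem}
\begin{proof}
Let $y:=u-u_d$ and $\Pi:=\Pi_{\varepsilon\ell^{-2}}$, as in Theorem \ref{thm:layer}. The inverse inequality and \eqref{three} give
$$\|\Pi P_hy\|_\cI\le Q\ell\|\nabla P_hy\|_\cI\le Q(\ell/h)s^{1/2}.$$
Choose $\kappa$ so that $\ell=h/Q_2$, where $Q_2$ is a sufficiently large constant. By \eqref{layer},
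$$\|y-P_hy\|_\cI\ge\|\Pi y\|_\cI-\|\Pi P_hy\|_\cI\ge s^{1/2}/Q.$$
On the other hand, $\|u_d-P_hu_d\|_\cI\le Qh^2|\cI|^{1/2}=o(s^{1/2})$. Hence $\|u-P_hu\|_\cI\ge s^{1/2}/Q$ for small $h$, which gives both $L^2(L^2)$ bounds. In class (A) we have $|\cI|=Q_1s$, and the $L^\infty(L^2)$ bound follows. We used only the inverse inequality and second-order approximation, which hold for any fixed degree.
\end{proof}

\begin{remark}
Theorem \ref{thm:low} is consistent with \cite[Theorem 5.5]{LLQ}, where $\kappa$ is fixed, and it bounds the constant in that theorem from below. Take $(q,u_d)=(0,-\phi_1)$, and suppose that
$$\max_{1\le i\le T/\tau}\|u(i\tau)-U_h^i\|\le C(\kappa)\big(\tau(1+|\ln\tau|)+h^2\big)$$
with $U_h^i\in V_h$. Since $u\in C([0,T];L^2)$, letting $\tau\to0$ gives $C(\kappa)\ge\kappa^{-2\alpha_0/(3+\alpha_0)}/Q$ for the penalties in Theorem \ref{thm:low}. No change of the time discretization can avoid this growth.
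\end{remark}

\section{Concluding remarks}\label{S:end}
For the data \eqref{data} and quasi-uniform meshes, the penalty-uniform spatial order in $L^2(L^2)$ is exactly $\min\{3/2,3/(4\alpha(0))\}$. It depends on the variable exponent only through its initial value. Our upper bound is for the time-continuous scheme, and a fully discrete uniform estimate remains open. We also leave open whether the upper bounds extend to all targets in $H^1(L^2)\cap L^2(\check H^2)$, and whether the logarithm at $\alpha_0=3/5$ in Theorem \ref{thm:reg} is needed. The widths $\ell_j$ suggest meshes graded towards $\p\Omega$ in a way that depends on $\kappa$, to which the lower bounds of Theorem \ref{thm:low} do not apply.

\end{document}
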